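# On replaying WIDTIO updates of *DL-Lite* knowledge bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lenzerini and Savo defined instance-level insertion and deletion for $\textit{DL-Lite}_{A,id}$ knowledge bases according to the WIDTIO (When In Doubt, Throw It Out) principle. We ask whether the outcome of a long sequence of such operations can be found without executing them one after the other. We answer this for every fixed TBox of the logic, under its usual restrictions (identification assertions are local, and their roles are not specialized), and for sequences that insert sets of assertions and delete single assertions. Checking whether an assertion holds at the end is first-order definable, or in LogSpace but not in AC⁰, or PTime-complete, and it is decidable which case applies. The first case holds exactly when no insertion has more than one minimal result. Once denial constraints are allowed, the problem can also be complete for the comparator circuit class CC.

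## 1 Introduction

A Description Logic knowledge base (KB) consists of a TBox, which describes the domain in general terms, and an ABox, which records facts about individuals. New facts may contradict old ones, and there may be several minimal ways of making room for them. The operator of Lenzerini and Savo [10] keeps only what all these ways have in common. For a fixed $\textit{DL-Lite}_{A,id}$ TBox, they show that one application takes polynomial time.

The *DL-Lite* logics, however, were designed for more than tractability: their reasoning tasks are meant to reduce to first-order queries. Moreover, a KB is updated many times. It is therefore natural to ask whether the current ABox can be read off the log of past updates, by a query or at least by an efficient parallel algorithm. The difficulty is that a fact may survive an insertion only because another fact was discarded earlier.

We call this the *replay problem*, and study it in the following setting.

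1. The TBox is fixed, and the log is the input. We want to know the complexity for each individual TBox.
2. Each step inserts a finite set of facts or deletes one fact. Section 6 shows that deletion of sets makes replay PTime-complete even for the empty TBox.

We prove that TBoxes fall into three classes. If all minimal inconsistent sets have at most two facts, replay is first-order definable. If larger ones exist, but each is centered on one individual and their effects cannot travel arbitrarily far, replay is in LogSpace and not in AC⁰. In every other case it is PTime-complete, and so has no efficient parallel algorithm unless NC = PTime. The running example of [10] belongs to the last class.

Section 2 gives the background. Section 3 states the classification and discusses related work. Upper bounds are proved in Section 4, and lower bounds in Section 5. Section 6 examines two extensions of the setting.

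## 2 Preliminaries

We fix finitely many concept and role names, and adopt the unique name assumption. A *fact* has the form $A(a)$ or $P(a,b)$, and the latter is also written $P^-(b,a)$. A fact $P(a,a)$ is a *loop*. Two facts are *disjoint* if they share no constant. An ABox is a finite set of facts.

**The description logic $\textit{DL-Lite}_{A,id}$.** A basic role $Q$ is $P$ or $P^-$, and a basic concept $B$ is $A$ or $\exists Q$. A TBox $\mathcal T$ consists of positive inclusions $B\sqsubseteq B'$ and $Q\sqsubseteq Q'$, negative inclusions $B\sqsubseteq\neg B'$ and $Q\sqsubseteq\neg Q'$, and identification assertions (IDs) $(id\ B\ \pi_1,\dots,\pi_n)$. Each path $\pi_i$ is a composition of basic roles and tests $B'?$. The ID is *violated at* $(x,y)$ if $x,y$ are distinct instances of $B$ with a common $\pi_i$-filler for every $i$.

A role that is a step of such a path is called *identifying*, and so is its inverse. Throughout, we make the two standard restrictions [1,2]:

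- every ID is *local*, i.e., one of its paths is a single basic role;
- no identifying role occurs on the right of a positive role inclusion.

Attributes need no separate treatment. We read an attribute $U$ as a role, $(\mathsf{funct}\ U)$ as $(id\ \exists U^-\ U^-)$, and a value-domain inclusion as a negative constraint that is violated by single facts. Constants then come in finitely many disjoint infinite sorts, namely objects and data types. All renamings, copies and homomorphisms below are understood to preserve sorts.

An ABox $\mathcal A$ is *consistent* if $\langle\mathcal T,\mathcal A\rangle$ is satisfiable. A *conflict* is a minimal inconsistent ABox. We write $\mathrm{cl}(\mathcal A)$ for the set of facts that follow from $\mathcal A$ and the positive inclusions. For consistent $\mathcal A$, this is the closure used in [10]. A fact $e$ *entails* $f$ if $f\in\mathrm{cl}(e)$. The strict consequences of $e$ form the closed set
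$$e^\circ=\{f\in \mathrm{cl}(e)\mid f\text{ does not entail }e\}.$$

**Example 1.** The Formula One TBox of [10] describes official drivers ($OD$), test drivers ($TD$), team members ($TM$), race directors ($RD$), teams ($FT$) and membership ($mf$):

$$OD\sqsubseteq TM,\quad TD\sqsubseteq TM,\quad OD\sqsubseteq\neg TD,\quad RD\sqsubseteq\neg TM,\quad TM\sqsubseteq\exists mf,$$
$$TM\sqsubseteq\neg FT,\quad \exists mf\sqsubseteq TM,\quad \exists mf^-\sqsubseteq FT,\quad (id\ OD\ mf),\quad (id\ FT\ mf^-).$$

One of its conflicts is $\{OD(x),mf(x,t),OD(y),mf(y,t)\}$. □

**Canonical models.** View a role fact as an edge labelled $P$ in one direction and $P^-$ in the other. Whenever the positive inclusions force an element into $\exists Q$ and it has no edge labelled $Q$, attach a new element by such an edge. Closing the result under the positive inclusions gives $\mathrm{can}(\mathcal A)$. It maps homomorphically into every model of $\mathcal A$ and the positive inclusions. We use the following consequences of this standard construction (cf. [1,2]).

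**(P1)** $\mathcal A$ is consistent iff $\mathrm{can}(\mathcal A)$ violates no negative inclusion and no ID. If it violates an ID at $(x,y)$, and one of the paths is a single role $S$, then $\mathcal A$ contains $S(x,w)$ and $S(y,w)$ for some $w$.

Indeed, an identifying role holds only along edges carrying its own label, and two equally labelled edges at one element must both come from $\mathcal A$. In particular, $x$ and $y$ are constants.

**(P2)** $\mathrm{cl}(\mathcal A)=\bigcup_{e\in\mathcal A}\mathrm{cl}(e)$, and this set is consistent iff $\mathcal A$ is. The facts in $\mathrm{cl}(e)$ mention only constants of $e$, and no fact in $e^\circ$ has an identifying role.

**(P3)** Every conflict is connected and has at most $k$ facts, where $k$ is computable from $\mathcal T$. A violation of a negative inclusion is caused by at most two facts.

Indeed, a violation is a connected pattern of bounded size, and each of its atoms can be traced to one fact.

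**(P4)** Let $h:\mathcal A\to\mathcal A'$ be a homomorphism that is injective on $\{x\mid S(x,w)\in\mathcal A\}$ for all $w$ and all identifying $S$. If $\mathcal A'$ is consistent, so is $\mathcal A$.

Indeed, $h$ extends to the canonical models, and by (P1) it carries violations to violations.

## 3 Iterated WIDTIO evolution

**Semantics.** Let $\mathcal A$ be closed and consistent. By (P2), the operators of [10] take the following form.

Deleting a fact $f$ removes the facts that entail $f$. Inserting an inconsistent set changes nothing. If $F$ is consistent, the *minimal results* of inserting it are the sets $\mathrm{cl}(F)\cup\Sigma$, where $\Sigma$ is a maximal subset of $\mathcal A$ consistent with $F$. The result $\mathcal A\oplus F$ is their intersection.

A *witness* for $g\in\mathcal A$ is a set $Y\subseteq\mathcal A$ such that $F\cup Y$ is consistent and $F\cup Y\cup\{g\}$ is not. The next lemma is a form of the criterion behind the insertion algorithm of [10].

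**Lemma 1.** *Inserting a consistent $F$ removes exactly the facts that have a witness. Moreover, if $Y\subseteq\mathcal A$ is consistent with $F$, then it is consistent with $\mathcal A\oplus F$.*

*Proof.* Every $Y\subseteq\mathcal A$ consistent with $F$ extends to a maximal $\Sigma$, and $\mathcal A\oplus F\subseteq\mathrm{cl}(F)\cup\Sigma$. This proves the second claim, and shows that a fact with a witness is removed. Conversely, a maximal $\Sigma$ that omits $g$ is a witness for $g$. ∎

**Definition 1.** A *log* is a sequence of $n$ steps, each inserting a finite set of facts or deleting one fact. It determines states $\mathcal A_0=\emptyset,\mathcal A_1,\dots,\mathcal A_n$. The problem $\mathrm{Replay}(\mathcal T)$ asks, given a log and a fact $g$, whether $g\in\mathcal A_n$.

An initial ABox can be supplied as the first insertion. We view a log as a database of time-stamped facts, with the order on time stamps available. By (P2) and (P3), closure and consistency are first-order definable. Hence we may ignore steps that insert inconsistent sets. Witnesses can be cut down to at most $k$ facts, so $\mathrm{Replay}(\mathcal T)$ is always in PTime.

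**The classification.** The first relevant feature of a TBox is the shape of its conflicts.

**Definition 2.** $\mathcal T$ is *binary* if every conflict has at most two facts. It is *wide* if some loop-free conflict contains two disjoint facts, and *narrow* otherwise.

Binary TBoxes are narrow, since conflicts are connected. The second feature is how the presence of one fact can decide the fate of another.

**Definition 3.** A set $F$ is a *trigger* for $(e,g)$ if $F\cup\{e,g\}$ is inconsistent, while $\{e,g\}$, $F\cup\{e\}$ and $F\cup e^\circ\cup\{g\}$ are consistent.

An ABox is a *star at* $z$ if all its facts mention $z$ and every other constant occurs in only one fact. The *kind* of a fact at one of its constants $z$ is its shape up to renaming: $A(z)$, $P(z,z)$, or $Q(z,\cdot)$, where the dot is a constant other than $z$. There are finitely many kinds. We write $\lambda\rhd\mu$ if there is a star $F\cup\{e,g\}$ at $z$ in which $F$ is a trigger for $(e,g)$, and $e,g$ have kinds $\lambda,\mu$ at $z$.

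**Definition 4.** The *flow graph* of $\mathcal T$ has the kinds as nodes. Whenever $\lambda\rhd\mu$, it has an arc from $\lambda$ to $\mu$. If $\mu=Q(z,\cdot)$, it also has a *crossing arc* from $\lambda$ to $Q^-(z,\cdot)$. A narrow TBox is *mobile* if some directed cycle contains a crossing arc.

A crossing arc records that the affected edge is also seen by its other endpoint.

**Theorem 1.** *Let $\mathcal T$ be a $\textit{DL-Lite}_{A,id}$ TBox as in Section 2.*

1. *If $\mathcal T$ is binary, then $\mathrm{Replay}(\mathcal T)$ is first-order definable, and hence in AC⁰.*
2. *If $\mathcal T$ is narrow, not binary and not mobile, then $\mathrm{Replay}(\mathcal T)$ is in LogSpace and not in AC⁰.*
3. *If $\mathcal T$ is wide or mobile, then $\mathrm{Replay}(\mathcal T)$ is PTime-complete under logspace reductions.*

*It is decidable which case applies.*

The three cases follow from Theorems 2–6 below. Decidability holds because conflicts have at most $k$ facts, and every trigger contains one with at most $k$ facts. Up to renaming, only finitely many sets have to be inspected.

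**Example 2.** The TBox of Example 1 is wide. Now let $\mathcal T_1=\{(id\ \exists S\ \ S,\ S\circ A?)\}$. Its conflicts are the sets $\{S(x,z),S(y,z),A(z)\}$ with $x\ne y$, so it is narrow and not binary. All crossing arcs end in $S(z,\cdot)$, which has no outgoing arc. Thus $\mathcal T_1$ falls under case 2.

Adding $\exists S\sqsubseteq A$ keeps the TBox narrow. But $\{S(y,z)\}$ becomes a trigger for $(S(x,z),S(z,u))$, which gives a crossing arc from $S^-(z,\cdot)$ to itself. This one inclusion makes replay PTime-complete. □

For ordinary keys the middle case disappears, as we show in Section 4.

**Corollary 1.** *If every path in the IDs of $\mathcal T$ is a single basic role, then $\mathrm{Replay}(\mathcal T)$ is first-order definable if $\mathcal T$ is binary, and PTime-complete otherwise.*

**Comparison with related work.** Calvanese et al. [3] show that ABox insertion has a unique minimal result in a *DL-Lite* logic without IDs. Lenzerini and Savo [10] observe that IDs destroy this uniqueness. De Giacomo et al. [5] prove that an instance-level update in $\textit{DL-Lite}_A$ is first-order rewritable. These results concern one update. Theorem 1 determines when first-order definability extends to logs of unbounded length, and what happens when it does not.

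Iterated revision has been studied in propositional logic [6,11], where arbitrary formulas are part of the input and a single step is already intractable. Proost and Bonte [14] give semantics and algorithms for ABox streams in which newer facts override older ones. We know of no earlier TBox-by-TBox classification for iterated WIDTIO evolution. Such classifications are familiar for query answering, an example being the trichotomy for $\mathcal{EL}$ in [12].

Two ideas in our proofs come from other areas. One is the voltage construction of graph covers [9]. The other is the role of fan-out in the complexity of circuit evaluation [13].

## 4 Upper bounds

We start with the TBoxes for which there is never any doubt about what to discard.

**Theorem 2.** *$\mathcal T$ is binary iff no insertion has more than one minimal result. In this case $\mathrm{Replay}(\mathcal T)$ is first-order definable.*

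*Proof.* If $\mathcal T$ is binary, then $\{g\in\mathcal A\mid F\cup\{g\}\text{ is consistent}\}$ is consistent with $F$, and is the only maximal such set. Consequently, $g\in\mathcal A_n$ iff some step inserts a set entailing $g$, and no later step deletes a consequence of $g$ or inserts a set inconsistent with $g$. This condition is first-order.

Conversely, let $V$ be a conflict with at least three facts, and let $e\in V$. Insert $\{e\}$ into $\mathrm{cl}(V\setminus\{e\})$. Each fact of $V\setminus\{e\}$ belongs to some minimal result, but no minimal result contains them all. ∎

For the LogSpace bound, we first show that consistency under a narrow TBox can be checked around one individual at a time. Let $\mathrm{st}_z(\mathcal A)$ be the star obtained from the facts of $\mathcal A$ that mention $z$, by giving each fact $Q(z,u)$ with $u\ne z$ its own new constant in place of $u$.

**Lemma 2.** *Let $\mathcal T$ be narrow. Then $\mathcal A$ is consistent iff all its subsets with at most two facts and all the stars $\mathrm{st}_z(\mathcal A)$ are consistent. In particular, $\mathcal A$ is consistent if, for each constant, the facts mentioning it form a consistent set.*

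*Proof.* The stars of a consistent ABox are consistent by (P4). Conversely, let $\mathcal A$ be inconsistent, with no conflict of at most two facts. Then $\mathrm{can}(\mathcal A)$ violates an ID at some $(x,y)$.

Let $\Gamma=\mathbb Z_4^{N}$, where $N$ is the set of role names, and let $1_P$ be the unit vector of $P$. Define an ABox $\tilde{\mathcal A}$ over constants $(a,\gamma)$ by taking, for all $\gamma\in\Gamma$,
$$A((a,\gamma))\ \text{ for } A(a)\in\mathcal A,\qquad P((a,\gamma),(b,\gamma+1_P))\ \text{ for } P(a,b)\in\mathcal A .$$
The constant $(a,\gamma)$ has the same concept facts and edge labels as $a$. Hence $\mathrm{can}(\tilde{\mathcal A})$ arises from the labelled edges of $\mathrm{can}(\mathcal A)$ by the same rule, and $(d,\gamma)$ satisfies the same basic concepts as $d$.

For each path $\pi_i$ of the violated ID, the walks from $x$ and $y$ to their common filler follow edges with the same sequence of labels. Their lifts from $(x,0)$ and $(y,0)$ therefore end in the same element. So $\tilde{\mathcal A}$ is inconsistent, and contains a conflict $W$.

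The ABox $\tilde{\mathcal A}$ is bipartite, by the parity of the coordinate sum, so it has no loops or triangles. No two of its role facts join the same pair of constants, since the vectors $\pm1_P$ are all different. By narrowness, any two facts of $W$ share a constant. As there are no triangles, all of them share one constant $(z,\gamma)$, and $W$ is a star at it.

Sending each fact of $W$ to the copy of the fact that it lifts gives a homomorphism $W\to\mathrm{st}_z(\mathcal A)$ as in (P4). Thus $\mathrm{st}_z(\mathcal A)$ is inconsistent.

The last claim follows because the facts of a conflict of size at most two share a constant, and $\mathrm{st}_z(\mathcal A)$ depends only on the facts that mention $z$. ∎

*Proof of Corollary 1.* By Theorem 1, it suffices to show that such a TBox is binary if it is narrow. Suppose that $V$ is a conflict with at least three facts. By Lemma 2, some $\mathrm{st}_z(V)$ is inconsistent, and by (P4) this star has no conflict of at most two facts. So it violates some $(id\ B\ S_1,\dots,S_n)$ at some $(x,y)$, where we may assume $y\neq z$.

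Only one fact of the star mentions $y$. By (P1), all $S_i$ are the same role $S$, this fact is $S(y,z)$, and $S(x,z)$ is present too. Since $B(y)$ follows from $S(y,z)$ alone, $B(x)$ follows from $S(x,z)$. These two facts are inconsistent, a contradiction. ∎

Consider now the insertion of a consistent $F$ into $\mathcal A$. Let $g$ be any fact, of kind $\mu$ at $z$. We say that $g$ is *hit at* $z$ if there is a set $Y\subseteq\mathcal A$ of at most $k$ facts such that

- every fact in $Y$ mentions $z$ and has a kind $\lambda\rhd\mu$ there, and
- $F\cup Y$ is consistent and $\mathrm{st}_z(F\cup Y\cup\{g\})$ is not.

**Lemma 3.** *Let $\mathcal T$ be narrow and $g\in\mathcal A$.*

*(a) The insertion removes $g$ iff $F\cup\{g\}$ is inconsistent or $g$ is hit at one of its constants.*

*(b) If $g$ is hit at $z$, then at most $k$ facts of the same kind at $z$ belong to $(\mathcal A\oplus F)\setminus\mathrm{cl}(F)$.*

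*Proof.* (a) Either condition yields a witness, the second by (P4). Conversely, suppose that $g$ is removed and $F\cup\{g\}$ is consistent. Choose a witness $Y$ with inclusion-minimal closure, in which no fact entails another. For $e\in Y$, the set $Y_e=(Y\setminus\{e\})\cup e^\circ$ has a smaller closure. Therefore
$$F\cup Y_e\cup\{g\}\text{ is consistent.}\tag{1}$$
So every conflict in $F\cup Y\cup\{g\}$ contains $Y\cup\{g\}$, and $|Y|\le k$.

Any two facts of $F\cup Y\cup\{g\}$ lie in one of the consistent sets $F\cup Y$, $F\cup\{g\}$ and $\mathcal A$. By Lemma 2, some star $\mathrm{st}_z(F\cup Y\cup\{g\})$ is inconsistent. By (P4), the facts mentioning $z$ contain a conflict, and hence include $Y\cup\{g\}$.

Fix $e\in Y$. Let $e',g'$ be the copies of $e,g$ in this star, and let $F'$ be the rest of the star. The sets
$$\{e',g'\},\qquad F'\cup\{e'\},\qquad F'\cup(e')^\circ\cup\{g'\}$$
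map homomorphically into $\mathcal A$, into $F\cup Y$ and into the set in (1), respectively. Since $(e')^\circ$ contains no identifying role, (P4) applies to all three maps. Hence $F'$ is a trigger for $(e',g')$, and $e$ has a kind as required.

(b) Let $Y$ show that $g$ is hit at $z$. Then $g\notin F\cup Y$. Replacing $g$ by any fact outside $F\cup Y$ of the same kind at $z$ gives an isomorphic star, so that fact is hit too. The survivors outside $\mathrm{cl}(F)$ thus belong to $Y$. ∎

Part (b) says that a hit discards almost all old facts of one kind at $z$. It is therefore enough to remember the time of the last hit and its few survivors.

Assume that $\mathcal T$ is narrow and not mobile. The *rank* of a kind is the largest number of crossing arcs on a walk of the flow graph that ends in it. Ranks are finite. If $\lambda\rhd\mu$, then $\lambda$ has rank at most that of $\mu$. If $\lambda\rhd Q^-(z,\cdot)$, then $\lambda$ has strictly smaller rank than $Q(z,\cdot)$.

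Fix a constant $z$. A fact $f$ mentioning $z$ is *lost* at step $i$ if the step deletes a consequence of $f$, or inserts a set inconsistent with $f$, or hits $f$ at a constant other than $z$.

For a kind $\mu$ and a time $t$, let $s_\mu$ be the last step $s\le t$ at which some fact of $\mathcal A_{s-1}$ of kind $\mu$ at $z$ is hit at $z$. Let $C_\mu$ consist of the facts of that kind at $z$ which are in $\mathcal A_{s_\mu}$ and not in the closure of the set inserted at that step. If there is no such step, let $s_\mu=0$ and $C_\mu=\emptyset$. For $f$ of kind $\mu$ at $z$ we have:

> **(2)** $f\in\mathcal A_t$ iff there is $j\in[s_\mu,t]$ such that $f$ is not lost at any step in $(j,t]$, and either step $j$ inserts a set entailing $f$, or $j=s_\mu$ and $f\in C_\mu$.

Indeed, a fact enters the state only when an inserted set entails it. After step $s_\mu$, Lemma 3(a) shows that a present fact of kind $\mu$ at $z$ leaves the state exactly when it is lost. This gives the following algorithm.

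```
Algorithm Present(z, g, t)
Input:  a constant z, a fact g whose kind at z has rank r, a time t
Output: whether g is in A_t

foreach kind μ of rank r do  s_μ ← 0;  C_μ ← ∅
for i = 1, …, t such that step i inserts a set F do
    foreach kind μ of rank r, simultaneously, do
        if some f ∈ A_{i−1} of kind μ at z is hit at z in step i then
            C_μ ← { f ∈ A_{i−1} \ cl(F) of kind μ at z :
                    f is neither lost nor hit at z in step i }
            s_μ ← i
return the truth value of (2) for g and t
```

**Theorem 3.** *If $\mathcal T$ is narrow and not mobile, then Present decides $\mathrm{Replay}(\mathcal T)$ in logarithmic space.*

*Proof.* We use induction on the rank $r$. To test whether a fact of rank $r$ at $z$ is lost, we need the log and earlier membership of facts of strictly smaller rank at its other constant. Recursive calls supply the latter.

To test a hit at $z$ in step $i$, we enumerate the sets $Y$ of at most $k$ facts over the constants of the log. Their kinds at $z$ have rank at most $r$. Their membership in $\mathcal A_{i-1}$ is decided by a recursive call if the rank is smaller, and by (2) otherwise.

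The algorithm thus maintains $s_\mu$ and $C_\mu$ correctly. By Lemma 3(b), they occupy logarithmic space. The recursion depth depends only on $\mathcal T$. ∎

## 5 Lower bounds

We store bits in facts: the *value* of a fact is 1 if it is present and 0 otherwise. A *gadget* is a fixed sequence of steps over a finite set of constants, its *workspace*.

We run a gadget only when no present fact links its workspace to another constant. Conflicts are connected, so the rest of the state neither affects the gadget nor is affected by it. We therefore describe only the state on the workspace.

To *keep* a set $R$ means to delete, one at a time, all facts over the workspace that are outside $\mathrm{cl}(R)$. This intersects the state with $\mathrm{cl}(R)$. To *fire* a trigger $F$ for $(e,g)$ means to insert $F$ and keep $\{g\}$.

**Lemma 4.** *Suppose that the state is contained in $\mathrm{cl}(\{e,g\})$, and that $e,g$ have values $b,c$. After firing a trigger for $(e,g)$, the value of $g$ is $c\wedge\neg b$.*

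*Proof.* The trigger $F$ does not entail $g$, because $F\cup\{e\}$ is consistent. So an absent $g$ stays absent. If $b=0$, the state is contained in $e^\circ\cup\mathrm{cl}(g)$, which is consistent with $F$, and the insertion removes nothing. If $b=c=1$, then $\{e\}$ is a witness for $g$. ∎

Starting from a state contained in $\mathrm{cl}(e)$, we *move* $e$ to $g$ by inserting $\{g\}$ and firing the trigger. The first insertion leaves the value $b$ of $e$ unchanged, since $\{e,g\}$ is consistent and $g$ does not entail $e$. So the move ends in a state contained in $\mathrm{cl}(g)$, where $g$ has value $\neg b$.

Discarded facts leave their consequences behind, and we need conflicts for which these do no harm. Call an inconsistent set $V$ a *prime conflict* if $(V\setminus\{v\})\cup v^\circ$ is consistent for all $v\in V$. If $|V|\ge3$, then $V\setminus\{e,g\}$ is a trigger for $(e,g)$, for all distinct $e,g\in V$.

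**Lemma 5.** *Let $X=X_1\cup\dots\cup X_m$ be inconsistent, and let the union of any $m-1$ of the $X_i$ be consistent. Then $\mathrm{cl}(X)$ contains a prime conflict, and every conflict in $\mathrm{cl}(X)$ contains $m$ distinct facts $v_i\in\mathrm{cl}(X_i)$.*

*Proof.* Take a minimal closed inconsistent set $C\subseteq\mathrm{cl}(X)$, and a minimal $V$ with $\mathrm{cl}(V)=C$. For $v\in V$, the closure of $(V\setminus\{v\})\cup v^\circ$ is a subset of $C$ that omits $v$, so it is consistent. Thus $V$ is prime.

For each $i$, a conflict in $\mathrm{cl}(X)$ must contain a fact $v_i$ outside $\bigcup_{j\ne i}\mathrm{cl}(X_j)$. Then $v_i\in\mathrm{cl}(X_i)$, and these facts are distinct. ∎

**Lemma 6.** *If some pair $(e,g)$ has a trigger, then there is a gadget that negates the value of $e$, starting and ending in states contained in $\mathrm{cl}(e)$.*

*Proof.* Let $F$ be the trigger. Lemma 5, applied to $\{e\}$, $\{g\}$ and $F$, gives a prime conflict $V$ with at least three facts. Since $F\cup e^\circ\cup\{g\}$ is consistent, $V$ contains a fact equivalent to $e$, and we may take it to be $e$ itself. Choose two further facts $v,v'\in V$. Move $e$ to $v$, then $v$ to $v'$, then $v'$ to $e$. The value is negated three times. ∎

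**Theorem 4.** *If $\mathcal T$ is not binary, then $\mathrm{Replay}(\mathcal T)$ is not in AC⁰.*

*Proof.* By Lemma 5, there is a prime conflict with at least three facts. Let $e$ be one of them. Given a bit string, form a log that first inserts $\{e\}$. For each 1 it runs the gadget of Lemma 6, and for each 0 it performs equally many empty insertions. Then $e$ is present at the end iff the number of ones is even. This is an AC⁰ reduction from parity, which is not in AC⁰ [7]. ∎

To evaluate circuits, we must be able to use a bit without destroying it. Let $e_1,e_2$ be disjoint copies of a consistent fact. A *guard* for them is a gadget that starts and ends in states contained in $\mathrm{cl}(\{e_1,e_2\})$, and changes their values from $(b,c)$ to $(b,\,c\wedge\neg b)$.

**Lemma 7.** *If a guard exists, then $\mathrm{Replay}(\mathcal T)$ is PTime-hard.*

*Proof.* Evaluating a topologically ordered circuit of NOR gates is PTime-complete [8]. Give each node $a$ its own copy $e_a$ of the fact. Insert $e_a$ for each true input $a$. For each gate $a$ in order, with inputs $a'$ and $a''$, insert $e_a$ and run guards on $(e_{a'},e_a)$ and $(e_{a''},e_a)$. By induction, $e_a$ has the value of $a$. The log is computable in logarithmic space. ∎

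**Theorem 5.** *If $\mathcal T$ is wide, then $\mathrm{Replay}(\mathcal T)$ is PTime-hard.*

*Proof.* A conflict with two disjoint facts has at least three facts, because it is connected. Applying Lemma 5 to its singletons gives a prime conflict that is at least as large and still has two disjoint facts. The new conflict is loop-free if the old one is. We construct a guard in each of two cases.

*Case 1: some loop-free conflict with two disjoint facts has at least four facts.* Take a prime one, $V$, with disjoint facts $\beta,\gamma$ and a third fact $\alpha$. Let $\beta$ have value $b$. Move $\beta$ to $\alpha$, insert $\{\beta,\gamma\}$, insert $V\setminus\{\alpha,\beta,\gamma\}$, and keep $\{\beta,\gamma\}$.

Inserting $\{\beta,\gamma\}$ leaves $\alpha$ with value $\neg b$, since $\{\alpha,\beta,\gamma\}$ is a proper subset of a conflict. If $\alpha$ is absent, the next insertion removes nothing, because $V$ is prime. If $\alpha$ is present, it removes $\beta$ and $\gamma$, with witnesses $\{\alpha,\gamma\}$ and $\{\alpha,\beta\}$. So the disjoint facts $\beta$ and $\gamma$ both end with value $b$.

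Let $\beta_2$ be the second copy of $\beta$, on constants outside $V$. Take a copy of $V$ that contains $\gamma$, has $\beta_2$ in place of $\beta$, and otherwise uses fresh constants. Firing its trigger for $(\gamma,\beta_2)$ completes the guard.

*Case 2: otherwise.* Take a loop-free prime conflict $V$ with two disjoint facts. It has exactly three facts, so it violates an ID. By (P1), $V=\{\alpha,p,q\}$ with $p=S(x,w)$, $q=S(y,w)$, and $x,y,w$ distinct. Say that $\alpha$ is disjoint from $q$. Then $\alpha$ mentions $x$, by connectedness.

Obtain $\alpha'$ from $\alpha$ by replacing $x$ with $y$, and its other constant, if any, with a fresh one. Then $\{\alpha',q,p\}$ is a copy of $V$, and $\alpha'$ is disjoint from both $\alpha$ and $p$.

We claim that $p^\circ\cup\{\alpha,\alpha',q\}$ is consistent. Omitting $\alpha$ or $\alpha'$ gives a consistent set, because both copies of $V$ are prime. So does omitting $q$ or $p^\circ$, because $\{p,\alpha,\alpha'\}$ and $\{q,\alpha,\alpha'\}$ each split into two consistent parts with no common constant. If the claim failed, Lemma 5 would give a loop-free conflict with at least four facts, two of them disjoint. That is excluded in this case.

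Let $\alpha$ have value $b$. Move $\alpha$ to $p$, insert $\{\alpha,\alpha'\}$, insert $\{q\}$, and keep $\{\alpha,\alpha'\}$. When $q$ is inserted, $p$ still has value $\neg b$. If $p$ is present, then $\{p\}$ is a witness for both $\alpha$ and $\alpha'$. If it is absent, nothing is removed, by the claim. So $\alpha$ and $\alpha'$ both end with value $b$.

Finally, using further copies of $V$, move $\alpha'$ to a fresh copy $q'$ of $q$, negate $q'$, and fire a trigger for $(q',\alpha_2)$, where $\alpha_2$ is the second copy of $\alpha$. This completes the guard. ∎

**Example 3.** For the Formula One TBox, hardness needs no deletions and only insertions of single facts. Let $OD(x)$ have value $b$. With fresh $u,v,t$, insert in turn
$$OD(u),\quad mf(u,t),\quad mf(x,t),\quad OD(x),\quad OD(v),\quad mf(v,t).$$
The ID on official drivers takes effect at the third and sixth insertions if $b=1$, and at the fourth if $b=0$. In both cases $OD(x)$ and $OD(v)$ end with value $\neg b$.

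Repeating the sequence with fresh $u',v',t'$ gives $OD(x)$ and $OD(v')$ the value $b$. Inserting $mf(v',t'')$ and then $mf(y,t'')$, with $t''$ fresh, now removes a present $OD(y)$ exactly when $b=1$. Leftover facts are harmless, since a driver leaves the old team on joining a new one. So the reduction of Lemma 7 applies. □

In the remaining case, we duplicate a bit by reading an edge from both of its endpoints at once.

**Theorem 6.** *If $\mathcal T$ is mobile, then $\mathrm{Replay}(\mathcal T)$ is PTime-hard.*

*Proof.* Take a cycle of the flow graph that starts with a crossing arc, arising from $\lambda\rhd Q(z,\cdot)$. Let the next arc around the cycle arise from $Q^-(z,\cdot)\rhd\nu$. For $i=1,2$, choose the following, with all unnamed constants distinct:

- a fact $e$ of kind $\lambda$ at $z$, and the edges $g_i=Q(z,z_i)$;
- facts $h_i$ of kind $\nu$ at $z_i$;
- one trigger $F$ for both pairs $(e,g_i)$, such that $F\cup\{e,g_i\}$ is a star at $z$;
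- triggers $F_i$ for $(g_i,h_i)$, such that $F_i\cup\{g_i,h_i\}$ is a star at $z_i$.

We build a guard for $h_1,h_2$. Let $b$ be the value of $h_1$. Since $\mathcal T$ is narrow, Lemma 2 lets us check consistency one constant at a time. In particular, $\{e,g_i,h_i\}$ and $F\cup F_1\cup\{g_1\}$ are consistent.

*Step 1: transport.* Starting from $h_1$, follow the subsequent arcs of the cycle by moves. Each move uses a star at the current center, with all new constants fresh. After a crossing arc, the fresh endpoint of the new edge becomes the center.

Once we have followed a crossing arc and one more arc, the current fact and all later ones are disjoint from $h_1$. Continue until the kind $\lambda$ is reached, naming the fresh constants so that the last fact is $e$, with center $z$. Negate $e$ if the number of moves was odd. Now $e$ has value $b$, and no present fact mentions a constant of $h_1$.

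*Step 2: duplication.* Move $e$ to $g_1$, using $F$. In the resulting state $G\subseteq\mathrm{cl}(g_1)$, the value of $g_1$ is $\neg b$. Insert $\{e,h_1\}$, which removes nothing. Then insert $F\cup F_1$, and keep $\{e,h_1\}$.

If $b=0$, then $\{g_1\}$ is a witness for both $e$ and $h_1$, and both are removed.

If $b=1$, then $G\subseteq g_1^\circ$, so $G\cup F_1\cup\{h_1\}$ is consistent. The set $G\cup F\cup\{e\}$ is consistent too. This follows from the second part of Lemma 1, applied with $Y=\{e\}$ to the insertion of $F$ during the move. In $G\cup F\cup F_1\cup\{e,h_1\}$, the facts mentioning any one constant lie within one of these two sets. Hence this set is consistent, and nothing is removed.

Thus the disjoint facts $e$ and $h_1$ both have value $b$. From now on, $h_1$ is outside the workspace.

*Step 3: delivery.* Negate $e$. Insert $\{g_2\}$, which leaves the values of $e$ and $h_2$ unchanged. Then insert $F$, and keep $\{g_2,h_2\}$.

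If $e$ is present, then $\{e\}$ is a witness for $g_2$. If $e$ is absent, nothing is removed, because $F\cup e^\circ\cup\{g_2,h_2\}$ is consistent at each constant. So $g_2$ ends with value $b$.

The value of $h_2$ has not changed. It is not entailed by $F$, which mentions none of its constants. If it had a witness $Y$, Lemma 2 would give a constant of $h_2$ such that the facts of $F\cup Y\cup\{h_2\}$ mentioning it are inconsistent. But those facts lie in the consistent set $\mathrm{cl}(\{g_2,h_2\})$.

Firing $F_2$ now completes the guard, by Lemma 4. ∎

## 6 Set deletions and denial constraints

The definition of deletion in [10] also covers a set $F$, and requires that at least one of its facts cease to hold. For the empty TBox, the result is $\mathcal A\setminus F$ if $F\subseteq\mathcal A$, and $\mathcal A$ otherwise. We follow the definition here; the deletion algorithm of [10] omits the test $F\subseteq\mathcal A$.

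**Theorem 7.** *If logs may delete sets of up to three facts, replay is PTime-complete for the empty TBox and one concept name.*

*Proof.* Membership is clear. Let $e_1,e_2,p,q$ be distinct concept facts, and let $e_1$ have value $b$. Insert $\{p\}$ and delete $\{e_1,p\}$, so that $p$ has value $\neg b$. Insert $\{e_1,q\}$ and delete $\{p,e_1,q\}$. Now $e_1$ and $q$ have value $b$, and $p$ is absent. Deleting $\{q,e_2\}$ and then $\{q\}$ completes a guard, and the reduction of Lemma 7 applies. ∎

Lenzerini and Savo suggest adding denial constraints, expecting them to behave like IDs under evolution. For iterated evolution there is a difference.

A comparator gate maps $(b,c)$ to $(b\wedge c,\ b\vee c)$. The class CC consists of the problems that are logspace-reducible to evaluating circuits of such gates without fan-out. It lies between NLogSpace and PTime, and does not change if negation gates are allowed [4,13]. The next theorem thus shows that Theorem 1 has no analogue with the same three complexities for denial constraints, unless CC equals LogSpace or PTime.

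**Theorem 8.** *Let $\mathcal T_d$ state that $R$ and $R^-$ are functional, and that $A(x)\wedge R(x,y)\wedge B(y)$ never holds. Then $\mathrm{Replay}(\mathcal T_d)$ is CC-complete.*

*Proof.* Closure is trivial here and conflicts are connected, so Lemmas 1 and 4 hold with the same proofs.

For hardness, let $A(x)$ and $A(y)$ have values $b$ and $c$. Move $A(y)$ to a fresh $B(w)$. Insert $R(x,w)$ and then delete it. Now $A(x)$ has value $b\wedge c$, and $B(w)$ has value $\neg b\wedge\neg c$. Moving $B(w)$ back to $A(y)$ gives $A(y)$ the value $b\vee c$. This simulates a comparator gate.

For membership, use one wire for each fact over the constants of the log. A wire is set or reset by comparing it with a new constant wire, and a deletion is a reset. To insert a consistent $F$, first reset every $g$ such that $F\cup\{g\}$ is inconsistent. Such facts belong to no witness. Let $\mathcal A'$ be the remaining state.

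The set $\mathcal A'\cup F$ satisfies both functionality assertions. Its conflicts are therefore pairwise non-overlapping triples $\{A(x),R(x,y),B(y)\}$, each with exactly one fact in $F$. By Lemma 1, what remains to be removed is the other two facts of each such triple.

So, for every triple of this form over the constants of the log with exactly one fact in $F$, apply
$$(b,c)\mapsto(b\wedge\neg c,\ c\wedge\neg b)$$
to its other two wires. This is a comparator with a negation before and after it on the second wire. It clears both wires if both are 1, and does nothing otherwise. The order is irrelevant because the conflicts do not overlap. Finally, set the wires of $F$. The circuit is constructible in logarithmic space. ∎

## 7 Conclusions

We have classified $\textit{DL-Lite}_{A,id}$ TBoxes by the cost of replaying set insertions and single-fact deletions under WIDTIO. First-order definability holds exactly when the operator never faces a choice. Otherwise, replay is in LogSpace if the effects of a choice stay local, and PTime-complete if they do not.

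Three questions remain open. First, we do not know whether any TBox in the middle class has a LogSpace-complete replay problem. Second, Step 2 of Theorem 6 inserts several facts at once, so logs of single insertions may have a different classification. Finally, Theorem 8 calls for a classification of TBoxes with denial constraints.
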